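\documentclass[]{interact}
\usepackage[numbers,sort&compress]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}

\title{Riemannian manifolds on which every point is $(\varepsilon,\delta)$-critical for every nonsmooth multiobjective problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Descent methods for locally Lipschitz multiobjective optimization on manifolds stop at $(\varepsilon,\delta)$-critical points, where $\varepsilon$ is any number below half the injectivity radius. We ask whether this conclusion always says something about the objectives, and show that it does not. In every dimension $d\geq3$ there is a Hadamard manifold, with curvature arbitrarily close to $-1$, on which zero is an $\varepsilon$-subgradient of every locally Lipschitz function at every point for all large $\varepsilon$. Here the exponential map and parallel transport are used, and for $d=3$ the manifold is homogeneous. If the vector transport only has to be isometric and locking, the same happens on every complete manifold of dimension at least three, at any prescribed radius. It never happens in lower dimensions. For curvature at most $-1$, every point is $(\varepsilon,\delta)$-critical for all $L$-Lipschitz objectives once $\delta/L\geq(1+o(1))\sqrt{2\varepsilon}\,e^{-\varepsilon/2}$, and on hyperbolic space this is sharp, including the constant. Finally, we give a transport for which the $\varepsilon$-subdifferential is never vacuous.
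\end{abstract}

\begin{amscode}
49J52; 53C20; 65K05; 90C29
\end{amscode}

\section{Introduction}

In nonsmooth optimization, the norm of a single subgradient is a poor measure of criticality. The usual remedy, due to Goldstein \cite{Goldstein}, is to collect the subgradients in a ball of radius $\varepsilon$ and to ask for a convex combination of norm at most $\delta$. Gebken and Peitz \cite{Gebken} built a multiobjective descent method on this test. For one objective in Euclidean space, Kornowski \cite{Kornowski} recently proved that zero-respecting methods need on the order of $\varepsilon^{-1}\delta^{-3}$ queries to pass it.

On a Riemannian manifold, the subgradients must first be moved to a common tangent space. Grohs and Hosseini \cite{Grohs} introduced a Riemannian $\varepsilon$-subdifferential. Hosseini, Huang and Yousefpour \cite{HHY} defined one for any isometric vector transport satisfying the locking condition of \cite{HGA}; see also \cite{HU}. Sahinoglu, Sun and Shahrampour \cite{SSS} obtained complexity bounds for the version with parallel transport, treating the effect of curvature as an error that vanishes with the radius. Tang, He, Jian and Chao \cite{Tang} proposed a descent method for multiobjective problems on arbitrary complete manifolds. In their method the radius is fixed, and its only restriction is to be below half the injectivity radius. Thus every radius is allowed on a Hadamard manifold. The conclusion of their convergence theorem is that the last iterate is $(\varepsilon,\delta)$-critical.

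This generality raises a question. \emph{Under these hypotheses, must there be any objective function for which some point fails to be $(\varepsilon,\delta)$-critical?} In Euclidean space a steep linear function will do. There the known weaknesses of the test come from special objectives. Shamir \cite{Shamir} gave a function with an $(\varepsilon,0)$-critical point near which all gradients are large, and there are Lipschitz functions for which every point is Clarke critical \cite{BW}. We know of no earlier work asking whether the geometry alone can make the test hold for all objectives.

We answer the question as follows.
\begin{itemize}
\item With the exponential map and parallel transport, the test can hold for all objectives at all points, even with $\delta=0$. This occurs on almost hyperbolic Hadamard manifolds of every dimension $d\geq3$ (Theorems \ref{th:three} and \ref{th:high}).
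\item For $d\geq3$, a suitable isometric locking transport has the same effect on any manifold and at any allowed radius. For $d\leq2$ no transport does (Theorem \ref{th:transport}).
\item On hyperbolic space, the least $\delta$ for which the test holds for all $1$-Lipschitz objectives is asymptotic to $\sqrt{2\varepsilon}\,e^{-\varepsilon/2}$. No Hadamard manifold with curvature at most $-1$, and no isometric locking transport for its exponential map, does asymptotically better (Theorem \ref{th:sharp}).
\item The test is informative if $\varepsilon$ is small relative to the curvature, or if parallel transport is replaced by the polar factor of the differential of the exponential map (Theorem \ref{th:safe}).
\end{itemize}
The link between these results is dynamical. Transporting one tangent vector over the ball gives a vector field, and the test is vacuous exactly when each such field has an orbit that stays in the ball. For parallel transport we produce these orbits by making Jacobi fields rotate slowly relative to parallel frames.

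Section \ref{sec2} fixes the definitions. Section \ref{sec3} proves the dynamical criterion and treats general transports. Section \ref{sec4} constructs the manifolds. Section \ref{sec5} contains the quantitative results and examples.

\section{Preliminaries}\label{sec2}

Let $\M$ be a complete Riemannian manifold of dimension $d$, and let $R$ be a retraction. We consider the minimization of $F=(f_1,\dots,f_m)$, where each $f_i:\M\to\R$ is locally Lipschitz. The Clarke subdifferential is denoted by $\partial f(y)\subset T_y\M$. We use two standard facts, which follow in charts from \cite[Thms.~2.5.1 and 2.3.10]{Clarke}. First, $\partial f(y)$ is the convex hull of the limits of gradients at points tending to $y$, and any null set of points may be ignored. Second, $(f\circ c)'(s)\in\langle\partial f(c(s)),c'(s)\rangle$ for every smooth curve $c$ and almost every $s$.

\begin{definition}
A smooth vector transport $\T_\eta:T_x\M\to T_{R_x(\eta)}\M$ is \emph{admissible} if each $\T_\eta$ is a linear isometry and the locking condition holds:
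\[
\T_\eta\eta=\beta_\eta\,{\rm D}R_x(\eta)[\eta],\qquad \beta_\eta=\frac{\|\eta\|}{\|{\rm D}R_x(\eta)[\eta]\|},\qquad\beta_0=1 .
\]
\end{definition}

For $R=\exp$ we have $\beta\equiv1$, and parallel transport is admissible. Let $\iota(\M)$ be the injectivity radius of $R$. As in \cite{Tang}, we always take $0<\varepsilon<\frac12\iota(\M)$. We also assume that $R_x$ is a diffeomorphism near the closed $\varepsilon$-ball of $T_x\M$, which is automatic for $R=\exp$. The image of this ball is denoted by $K_x$.

\begin{definition}[\cite{HHY,Tang}]
Set
\[
\partial_\varepsilon f(x)={\rm cl\,conv}\bigcup_{\|\eta\|\leq\varepsilon}\beta_\eta^{-1}\T_\eta^{-1}\partial f(R_x(\eta)),\qquad
G_\varepsilon(x)={\rm conv}\bigcup_{i=1}^m\partial_\varepsilon f_i(x).
\]
For $\delta\geq0$, the point $x$ is \emph{$(\varepsilon,\delta)$-critical} for $F$ if $\dist(0,G_\varepsilon(x))\leq\delta$.
\end{definition}

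The next quantity measures how much this test can detect.

\begin{definition}
The \emph{resolution} $\theta(x,\varepsilon)$ is the supremum of $\dist(0,\partial_\varepsilon f(x))$ over all locally Lipschitz $f$ whose subgradients on $K_x$ have norm at most $1$.
\end{definition}

In Euclidean space with the usual retraction and transport, $\theta\equiv1$. In general $\theta$ is nonincreasing in $\varepsilon$. For a unit vector $v\in T_x\M$, we define a smooth unit vector field near $K_x$ by
\[
V_v(R_x(\eta))=\T_\eta v .
\]

\begin{lemma}\label{le:basic}
{\rm(i)} Let $m\geq1$. The point $x$ is $(\varepsilon,\delta)$-critical for every $F$ whose components have subgradients bounded by $L$ on $K_x$ if and only if $\delta\geq L\theta(x,\varepsilon)$. In particular, $\theta(x,\varepsilon)=0$ if and only if $x$ is $(\varepsilon,0)$-critical for every locally Lipschitz $F$.

{\rm(ii)} Let $\delta>0$. Then $\dist(0,\partial_\varepsilon f(x))\geq\delta$ if and only if some unit vector $v$ satisfies
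\begin{equation}\label{eq:dual}
\langle\xi,V_v(y)\rangle\geq\beta_\eta\delta\qquad\text{for all } y=R_x(\eta)\in K_x,\ \xi\in\partial f(y).
\end{equation}
\end{lemma}

\begin{proof}
(i) We have $G_\varepsilon(x)\supseteq\partial_\varepsilon f_1(x)$, with equality when all objectives coincide. The claim follows by scaling, since the subgradients of a locally Lipschitz function are bounded on the compact set $K_x$.

(ii) A closed convex set has distance at least $\delta$ from $0$ exactly when it lies in a half-space $\{\langle\cdot,v\rangle\geq\delta\}$ with $\|v\|=1$. Moreover, $\langle\T_\eta^{-1}\xi,v\rangle=\langle\xi,\T_\eta v\rangle$.
\end{proof}

\section{A dynamical criterion for vacuous criticality}\label{sec3}

An orbit $c$ of $V_v$ is called \emph{trapped} if $c(s)\in K_x$ for all $s\geq0$. The following lemma is an instance of the classical alternative between trapped orbits and Lyapunov functions; see \cite[Sec.~6.4]{DH} and \cite{Sullivan}. We include the short proof.

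\begin{lemma}\label{le:trap}
We have $\theta(x,\varepsilon)=0$ if and only if $V_v$ has a trapped orbit for every unit vector $v\in T_x\M$.
\end{lemma}

\begin{proof}
If \eqref{eq:dual} holds, then $f$ grows at least linearly along any trapped orbit of $V_v$. Since $f$ is bounded on $K_x$, there is no such orbit.

Conversely, suppose that $V_v$ has no trapped orbit. Cut $V_v$ off outside a neighborhood of $K_x$, and let $\phi_s$ be its flow. By compactness, there is $\ell>0$ such that each orbit starting in $K_x$ leaves $K_x$ before time $\ell$. Take a smooth $h\geq0$ with zero set $K_x$, and put $f(y)=\int_0^\ell(\ell-s)h(\phi_s(y))\,ds$. Integration by parts gives
\[
\langle\grad f(y),V_v(y)\rangle=-\ell h(y)+\int_0^\ell h(\phi_s(y))\,ds>0\qquad(y\in K_x).
\]
Hence \eqref{eq:dual} holds for some $\delta>0$.
\end{proof}

We first show that isometry and locking do not prevent trapping, however small $\varepsilon$ is.

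\begin{theorem}\label{th:transport}
Suppose that $R$ has an admissible transport, and fix $\varepsilon$.

{\rm(i)} If $d\leq2$, then $\theta(x,\varepsilon)>0$ for every admissible transport and every $x$.

{\rm(ii)} If $d\geq3$, then $R$ has an admissible transport for which $\theta(x,\varepsilon)=0$ for every $x$.
\end{theorem}

\begin{proof}
(i) The field $V_v$ has no zero, which settles $d=1$. For $d=2$, a trapped orbit would yield a periodic orbit in the disc $K_x$ by the Poincar\'e--Bendixson theorem, and this orbit would enclose a zero.

(ii) We begin in $\R^d$ with $v=e_d$. Write $\eta=(1+\rho)\omega$, where $\omega=(\omega_1,\omega_2,\tilde\omega,z)$ is a unit vector and $\tilde\omega\in\R^{d-3}$. Near the circle $\Gamma=\{\rho=0,\ \tilde\omega=0,\ z=0\}$, let $Y$ be the projection of $(-\omega_2,\omega_1,-\tilde\omega,-z-\rho)$ onto $\omega^\perp$, and set
\[
W=z\omega+\sqrt{1-z^2}\,Y/\|Y\| .
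\]
Up to terms of second order in $(\rho,\tilde\omega,z)$, the orbits of $W$ satisfy $\dot\rho=z$, $\dot z=-z-\rho$ and $\dot{\tilde\omega}=-\tilde\omega$. So the positive definite form $q=\frac32\rho^2+\rho z+z^2+\frac12\|\tilde\omega\|^2$ has derivative $-\rho^2-z^2-\|\tilde\omega\|^2$ up to cubic terms. Hence $W$ points strictly into the solid torus $\{q\leq q_0\}$ for small $q_0>0$.

The vectors $v$ and $W$ have the same component along $\omega$. Their components in $\omega^\perp$ have equal length and are orthogonal on $\Gamma$. Rotating in the plane of these two components, we get $W=e^{\Omega(\eta)}v$ near $\Gamma$, where $\Omega(\eta)$ is skew-symmetric, smooth in $\eta$, and $\Omega(\eta)\eta=0$. Cut $\Omega$ off outside the torus. Then $e^{\Omega}v$ still points into the torus for all $v$ near $e_d$.

Cover the unit sphere by finitely many rotated copies of this neighborhood of $e_d$. Dilate the corresponding copies of $\Omega$ into disjoint annuli and add them. We obtain a smooth $\Omega$, compactly supported in an annulus $\mathcal A=\{\rho_0<\|\eta\|<1\}$ with $\rho_0>0$, such that each field $e^{\Omega}v$, $\|v\|=1$, points strictly into one of finitely many solid tori in $\mathcal A$. By compactness there is $\mu>0$ such that this remains true for every field that is $\mu$-close on $\mathcal A$ to some $e^\Omega v$.

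Now take a locally finite cover of $\M$ by relatively compact open sets $U_1,U_2,\dots$ with orthonormal frames. Take $\chi_j\in C_c^\infty(U_j)$ such that the sets $\{\chi_j=1\}$ cover $\M$. Let $\T$ be admissible. Choose $0<\lambda_j<\varepsilon$ with $\lambda_{j+1}<\rho_0\lambda_j$ and
\[
\|{\rm D}R_x(\eta)^{-1}\T_\eta-I\|<\mu\qquad(x\in U_j,\ \|\eta\|\leq\lambda_j).
\]
Using the frame of $U_j$ in the $j$th term, define
\[
\widetilde\T_\eta=\T_\eta\circ\exp\Big(\sum_j\chi_j(x)\,\Omega(\eta/\lambda_j)\Big).
\]
The second factor is smooth and orthogonal, fixes $\eta$, and equals $I$ near the zero section. Thus $\widetilde\T$ is admissible. The annuli $\lambda_j\mathcal A$ are disjoint. If $\chi_j(x)=1$, the pullback by $R_x$ of the new field $V_v$ is therefore $\mu$-close to $e^{\Omega(\eta/\lambda_j)}v$ on $\lambda_j\mathcal A$. So it has a trapped orbit, and Lemma \ref{le:trap} applies.
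\end{proof}

The transport just constructed is artificial. To treat parallel transport, we need another way of finding trapped orbits. Let $R=\exp$, and use polar coordinates $y=\exp_x(r\omega)$ with $\|\omega\|=1$. Let $P(r)$ be parallel transport along $\gamma(r)=\exp_x(r\omega)$. Let $\mathcal R(r)$ be the Jacobi operator ${\rm Rm}(\cdot,\gamma')\gamma'$, carried to $\omega^\perp$ by $P(r)^{-1}$. Define $A(r):\omega^\perp\to\omega^\perp$ by
\[
A''+\mathcal RA=0,\qquad A(0)=0,\qquad A'(0)=I .
\]
Then ${\rm D}\exp_x(r\omega)[rw]=P(r)A(r)w$ for $w\perp\omega$. Hence, for parallel transport, the orbits of $V_v$ obey
\begin{equation}\label{eq:polar}
\dot r=z,\qquad\dot\omega=A^{-1}w,\qquad\dot z=\langle A^{-1}w,w\rangle,
\end{equation}
where $z=\langle v,\omega\rangle$ and $w=v-z\omega$. The next lemma is a simple case of Wa\.zewski's principle \cite{Wazewski}.

\begin{lemma}\label{le:shoot}
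Let $0<r_1<r_2\leq\varepsilon$, and let $\omega_0\perp v$ be a unit vector. Follow the orbits of $V_v$ from the points $\exp_x(\rho\omega_0)$, $\rho\in[r_1,r_2]$, for as long as $r\in[r_1,r_2]$. Suppose that on these arcs $\dot z<0$ whenever $(r,z)=(r_1,0)$, and $\dot z>0$ whenever $(r,z)=(r_2,0)$. Then one of these orbits is trapped.
\end{lemma}

\begin{proof}
Otherwise each orbit has a first time at which $r\in\{r_1,r_2\}$. If $r=r_2$ at that time, then either $\dot r>0$, or $\dot r=0$ and $\ddot r=\dot z>0$. In both cases $r>r_2$ immediately afterwards, so nearby orbits also reach $r_2$ before $r_1$. The same argument applies to $r_1$. This splits $[r_1,r_2]$ into two disjoint relatively open sets, containing $r_2$ and $r_1$ respectively, which is impossible.
\end{proof}

\section{Analysis of parallel transport on almost hyperbolic manifolds}\label{sec4}

In this section $R=\exp$ and $\T$ is parallel transport. Let $n=d-1$. For a small parameter $k>0$, let $\M_k$ be $\R\times\R^n$ with the metric
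\begin{equation}\label{eq:metric}
dt^2+e^{2t}\|N(t,p)\,dp\|^2 .
\end{equation}
Here $N$ is a smooth field of invertible matrices depending on $k$; the choice $N\equiv I$ gives hyperbolic space. We assume that $S=(\partial_tN)N^{-1}$ is \emph{symmetric}, and that
\begin{equation}\label{eq:N}
\begin{gathered}
\|N\|+\|N^{-1}\|\leq C,\qquad\|S\|\leq Ck,\qquad\|\partial_tS\|\leq Ck^2,\\
e^{-t}\|\partial_pN\|+e^{-t}\|\partial_t\partial_pN\|+e^{-2t}\|\partial_p^2N\|\leq Ck^2 .
\end{gathered}
\end{equation}
All constants, including those in $O(\cdot)$, are independent of $k$, of the point and of the geodesic. The metric is bi-Lipschitz to the hyperbolic one, and hence complete.

The orthonormal frame $E_0=\partial_t$, $E_i=e^{-t}\sum_j(N^{-1})_{ji}\partial_{p_j}$ identifies all tangent spaces with $\R E_0\oplus\R^n$. Thus $P(r)\in SO(d)$. Put $H=I+S$ on $\R^n$, and extend $S$ by $SE_0=0$. We have $[E_0,E_i]=-HE_i$. The brackets $[E_i,E_j]$ lie in $\R^n$, and their coefficients are $O(k^2)$ together with their first frame derivatives. Since $H$ is symmetric, Koszul's formula gives
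\begin{equation}\label{eq:conn}
\nabla_{E_0}E_0=\nabla_{E_0}E_i=0,\qquad\nabla_{E_i}E_0=HE_i,\qquad\nabla_{E_i}E_j=-H_{ij}E_0+O(k^2).
\end{equation}
Let $\gamma:\R\to\M_k$ be a unit speed geodesic, and let $\varphi$ be the angle between $\gamma'$ and $E_0$. For small $k$, \eqref{eq:conn} gives $(\cos\varphi)'\geq\frac12\sin^2\varphi$ and $\|P'\|\leq C\sin\varphi$. Hence either $\sin\varphi\equiv0$, or $\cos\varphi$ changes from negative to positive at a unique $r_0\in\R$ and
\begin{equation}\label{eq:decay}
\sin\varphi(r)+\|P'(r)\|\leq Ce^{-|r-r_0|/2}.
\end{equation}
Write $B(r)=A(r)/\sinh r$, so that $B(0)=I$. Let $\widehat S(r)$ be the compression of $P(r)^TS(\gamma(r))P(r)$ to $\omega^\perp$.

\begin{lemma}\label{le:jacobi}
For small $k$, $\M_k$ is a Hadamard manifold with sectional curvature $-1+O(k)$. Fix $C_0>0$ and let $r\leq C_0/k$. If $X'=\widetilde SX$, $X(0)=I$ and $\Delta=\int_0^r\|\widehat S-\widetilde S\|\leq1$, then
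\[
\|B(r)-X(r)\|\leq C(k+\Delta).
\]
\end{lemma}

\begin{proof}
The coefficients in \eqref{eq:conn} differ by $O(k)$ from the constant ones of hyperbolic space, and their frame derivatives are $O(k^2)$. So the curvature tensors differ by $O(k)$, which proves the first claim. On $\R^n$ we have
\[
{\rm Rm}(\cdot,E_0)E_0=-\partial_tH-H^2=-I-2S+O(k^2).
\]
Since $\gamma'=\pm E_0+O(\sin\varphi)$, it follows that
\[
\mathcal R=-I-2\widehat S+O(k\sin\varphi+k^2).
\]
The bounds on $P'$ and $N$ also give $\widehat S'=O(k\sin\varphi+k^2)$.

Put $U=B'B^{-1}=A'A^{-1}-(\coth r)I$. By Hessian comparison, $A'A^{-1}$ lies between $a_-\coth(a_-r)I$ and $a_+\coth(a_+r)I$ with $a_\pm=1+O(k)$. As $0\leq\partial_a(a\coth ar)\leq1$, we get $U=O(k)$. The Riccati equation reads $U'+2(\coth r)U+U^2=-\mathcal R-I$. Hence $Z=U-\widehat S$ satisfies $Z=O(k)$ and, for $r\geq1$,
\[
Z'+2(\coth r)Z=O(ke^{-2r}+k\sin\varphi+k^2).
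\]
Since $\coth r\geq1$, integration and \eqref{eq:decay} yield $\int_0^r\|Z\|\leq C(k+k^2r)=O(k)$. Finally, $B'=(\widehat S+Z)B$ and $\int_0^r\|\widehat S\|=O(1)$, so Gronwall's inequality gives the estimate.
\end{proof}

A symmetric matrix whose axes turn generates a net rotation. This is the mechanism of the Thomas--Wigner rotation, and we need it in the following form. We identify $\R^2$ with $\mathbb C$, so that the maps $\zeta\mapsto c\bar\zeta$ are symmetric.

\begin{lemma}\label{le:rot}
Let $0<a<1$, $\nu=\sqrt{1-a^2}$ and $b=(1+a)/\nu-1$. For every $\alpha\in\R$, the solution operator of
\[
\frac{d\zeta}{ds}=ae^{i(2s+\alpha)}\bar\zeta
\]
from $s_0$ to $s_0+s$ differs from the rotation $e^{i(1-\nu)s}$ by at most $b$ in norm. For $\alpha=s_0=0$, it equals $\Phi(s)=e^{is}\exp(s\Lambda)$, where $\Lambda\zeta=-i\zeta+a\bar\zeta$.
\end{lemma}

\begin{proof}
The substitution $\zeta=e^{i(s+\alpha/2)}\psi$ gives $\psi'=\Lambda\psi$. Since $\Lambda^2=-\nu^2I$,
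\[
\exp(s\Lambda)\psi-e^{-i\nu s}\psi=\sin(\nu s)\big(-i(\nu^{-1}-1)\psi+a\nu^{-1}\bar\psi\big).
\]
The right side has modulus at most $b|\psi|$.
\end{proof}

\begin{theorem}\label{th:three}
Let $d=3$, $a=1/5$ and $N(t,p)=\Phi(kt)$. For all small $k$, $\M_k$ is a homogeneous Hadamard manifold with curvature $-1+O(k)$, and
\[
0\in\partial_\varepsilon f(x)
\]
for every locally Lipschitz $f$, every $x\in\M_k$ and every $\varepsilon\geq2\pi/((1-\nu)k)$.
\end{theorem}

\begin{proof}
We have $S\zeta=kae^{2ikt}\bar\zeta$, and \eqref{eq:N} holds. The metric equals $dt^2+\|e^{t(I+k\Lambda)}dp\|^2$. Thus the maps $(t,p)\mapsto(t+s,e^{-s(I+k\Lambda)}p+p_1)$ form a transitive group of isometries; it is one of the groups studied by Heintze \cite{Heintze}.

Fix $x$ and $\omega$, and identify $\omega^\perp$ with $\mathbb C$ so that $(\omega,1,i)$ is positively oriented. Suppose first that $\sin\varphi\not\equiv0$. By \eqref{eq:decay}, there are $P_\pm\in SO(3)$ with $P_\pm\omega=\pm E_0$ such that, for $\pm(r-r_0)\geq0$,
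\[
P(r)=P_\pm+O(e^{-|r-r_0|/2}),\qquad t(\gamma(r))=t(\gamma(r_0))\pm(r-r_0)+O(1).
\]
As maps from $\omega^\perp$ to $\mathbb C$, $P_+$ has the form $\zeta\mapsto c\zeta$ and $P_-$ has the form $\zeta\mapsto c\bar\zeta$, with $|c|=1$. So on the part where $t$ decreases, the orientation is reversed as well, and the two changes of sign cancel. On the two parts we obtain
\[
\widehat S(r)\zeta=kae^{i(2kr+\alpha_\pm)}\bar\zeta+O(ke^{-|r-r_0|/2}+k^2)|\zeta|
\]
with constants $\alpha_\pm$. If $\sin\varphi\equiv0$, one of these formulas holds without an error term.

Let $r_1=\pi/((1-\nu)k)$ and $r_2=2r_1$. We apply Lemma \ref{le:jacobi} with $\Delta=O(k)$, and Lemma \ref{le:rot} on at most two intervals. For $r\leq r_2$ this gives
\[
\|B(r)-e^{i(1-\nu)kr}\|\leq(1+b)^2-1+O(k)=\frac{2a}{1-a}+O(k)=\frac12+O(k).
\]
For small $k$, the form $\langle B(r)u,u\rangle$ is therefore negative definite at $r=r_1$ and positive definite at $r=r_2$, for all $x$ and $\omega$. Where $z=0$, \eqref{eq:polar} gives $\dot z=\langle Bu,u\rangle/\sinh r$ with $u=B^{-1}v$. Hence Lemma \ref{le:shoot} provides a trapped orbit for every $v$, and Lemma \ref{le:trap} finishes the proof.
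\end{proof}

This proof uses the orientation of the plane $\omega^\perp$. In higher dimensions we let $N$ depend on $p$ and trap orbits inside a narrow cone of geodesics. The next lemma provides one periodic pattern that serves all directions and positions.

\begin{lemma}\label{le:pattern}
Let $n\geq3$. There is a smooth map $\mathcal N:[0,1]\times\R^n\to GL(n)$, $\mathbb Z^n$-periodic in $p$, equal to $I$ for $\tau$ near $0$ and $1$, and with $(\partial_\tau\mathcal N)\mathcal N^{-1}$ symmetric, that has the following property.

For all unit vectors $u,e\in\R^n$ and all $p_0\in\R^n$, there are $0<\tau_1<\tau_2<1$, $h>0$ and a continuous function $q$ with $q(0)<0$ such that
\[
Q=\{\zeta\in\R^n:\ q(\zeta)\leq0,\ |\langle e,\zeta\rangle|\leq h\}
\]
is compact, $q$ is smooth near $Q$, and $W(\tau,\zeta)=\mathcal N(\tau,p_0+\zeta)^{-1}u$ satisfies

{\rm(i)} $\langle W(\tau_1,\zeta),e\rangle<0<\langle W(\tau_2,\zeta),e\rangle$ for $\zeta\in Q$;

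{\rm(ii)} $\langle W(\tau,\zeta),\nabla q(\zeta)\rangle<0$ for $\tau\in[\tau_1,\tau_2]$ and $\zeta\in Q$ with $q(\zeta)=0$.
\end{lemma}

\begin{proof}
We first treat one triple $(u,e,p_0)$. Since $\dim e^\perp\geq2$, there is a round circle $\Gamma\subset e^\perp$ of radius $1/20$ through $0$. Let $\zeta^\perp$ be the projection of $\zeta$ onto $e^\perp$. Put $h=1/100$ and $q(\zeta)=\dist(\zeta^\perp,\Gamma)^2-h^2$. Near $Q$, add $-\nabla q(\zeta)$ to the unit tangent of $\Gamma$ at the point nearest to $\zeta^\perp$, and normalize. This gives a smooth unit field $Y\perp e$ with $\langle Y,\nabla q\rangle<0$ where $q=0$. Let $\chi$ be a cutoff that equals $1$ on $Q$ and is supported in the domain of $Y$ and in $\{\|\zeta\|<1/4\}$.

For an orthonormal pair $(u_1,u_2)$, let $\Psi(\vartheta;u_1,u_2)$ act as $\Phi(\vartheta/(1-\nu))$ on their span and as the identity on its complement. It equals $I$ at $\vartheta=0$, and $(\partial_\vartheta\Psi)\Psi^{-1}$ is symmetric. By Lemma \ref{le:rot}, it is within $O(a)$ of the rotation through $\vartheta$. Choose a pair $(u_1,u_2)$ and an angle $\vartheta_0$ whose exact rotation $G$ sends $e$ to $u$. On the unit cube centered at $\zeta=0$, define
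\[
\mathcal N(\tau,p_0+\zeta)=\Psi\big(-\chi(\zeta)\vartheta_2(\tau);\,u,\,GY(\zeta)\big)\,\Psi\big(\vartheta_1(\tau);u_1,u_2\big),
\]
where the first factor is $I$ outside the support of $\chi$, and extend periodically.

The smooth functions $\vartheta_1,\vartheta_2$ vanish near $\tau=0$ and $\tau=1$, and they move one at a time. First $\vartheta_1$ goes to $\vartheta_0$. Then $\vartheta_2$ increases to $3\pi/4$ and decreases to $0$. Then $\vartheta_1$ returns to $0$. At each stage $(\partial_\tau\mathcal N)\mathcal N^{-1}$ is symmetric. Let $\tau_1<\tau_2$ be times in the decreasing stage at which $\vartheta_2$ equals $3\pi/4$ and $\pi/4$. On $[\tau_1,\tau_2]\times Q$ we have
\[
W(\tau,\zeta)=\cos\vartheta_2(\tau)\,e+\sin\vartheta_2(\tau)\,Y(\zeta)+O(a).
\]
Since $\nabla q\perp e$, both (i) and (ii) hold for small $a$.

With $h$ replaced by $h/2$, the same $\mathcal N,q,\tau_1,\tau_2$ serve all nearby triples. The triples, with $p_0$ taken modulo $\mathbb Z^n$, form a compact set. So finitely many patterns suffice, and we concatenate them in $\tau$.
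\end{proof}

\begin{theorem}\label{th:high}
Let $d\geq4$ and $T=1/k$, and put
\[
N(t,p)=\mathcal N\big(t/T-j,\ e^{(j-4)T}p\big)\qquad\text{for } jT\leq t\leq(j+1)T,\ j\in\mathbb Z .
\]
For all small $k$, $\M_k$ is a Hadamard manifold with curvature $-1+O(k)$, and $0\in\partial_\varepsilon f(x)$ for every locally Lipschitz $f$, every $x\in\M_k$ and every $\varepsilon\geq8/k$.
\end{theorem}

\begin{proof}
On the $j$th layer, $e^{-t}e^{(j-4)T}\leq e^{-4T}\leq k^2$. So \eqref{eq:N} holds and Lemma \ref{le:jacobi} applies. Suppose that the last claim fails along a sequence $T\to\infty$. By Lemma \ref{le:trap}, there are $x=(t_x,p_x)$ and $v$, depending on $T$, such that $V_v$ has no trapped orbit for the radius $8T$. The map $(t,p)\mapsto(t+T,e^{-T}p)$ is an isometry, so we may assume that
\[
\sigma:=e^{t_x}\in[e^{-2T},e^{-T}].
\]
Write $N_x=N(x)$, and choose a unit vector $\omega_0\perp v$ with $\langle\omega_0,E_0\rangle\geq0$.

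\emph{Step 1: geodesics with direction near $\omega_0$.} Fix any $C_1>0$. All $o(1)$ terms below refer to $T\to\infty$ and are uniform for $\|\omega-\omega_0\|\leq C_1\sigma$ and $r\leq8T$. For these directions, \eqref{eq:decay} gives $\sin\varphi+\|P'\|+|1-t'|\leq Ce^{-r/2}$.

By \eqref{eq:conn}, the pair $(P,t-t_x)$ solves a differential equation that is $O(k)$-close to the autonomous one for $N\equiv I$. On bounded intervals it is thus $o(1)$-close to the hyperbolic solution with direction $\omega_0$. The preceding bound controls the tails. Hence
\begin{equation}\label{eq:limits}
P(r)=P_0+O(e^{-r/2})+o(1),\qquad \sigma e^{-t}\sinh r=c_0+O(e^{-r/2})+o(1),
\end{equation}
where $P_0\in SO(d)$ and $c_0=(1+\langle\omega_0,E_0\rangle)^{-1}\in[\frac12,1]$ are the hyperbolic limits as $r\to\infty$. In particular, $P_0\omega_0=E_0$.

Identify $\omega^\perp$ with $\R^n$ by the minimal rotation from $\omega$ to $\omega_0$, followed by $P_0$. Then $\int_0^{8T}\|\widehat S-S\circ\gamma\|=o(1)$ by \eqref{eq:limits}. The matrix $X(r)=N(\gamma(r))N_x^{-1}$ satisfies $X'=(S\circ\gamma+O(ke^{-r/2}))X$. So Lemma \ref{le:jacobi} gives
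\begin{equation}\label{eq:B}
B(r)=N(\gamma(r))N_x^{-1}+o(1).
\end{equation}

\emph{Step 2: a chart.} Let $\Pi$ be the projection onto $\R^n$, and use
\[
\zeta=c_0\sigma^{-1}N_x^{-1}\Pi P_0\omega
\]
as a chart near $\omega_0$. For $r\geq T$, \eqref{eq:limits} and \eqref{eq:B} show that the derivative of $p(\exp_x(r\omega))$ with respect to $\omega$ is
\[
e^{-t}(\sinh r)N^{-1}\Pi PB=\sigma^{-1}\big(c_0N_x^{-1}+o(1)\big).
\]
The derivative of $\zeta$ has the same form. Moreover, $\partial_rp=O(e^{-t})$ and $t=t_x+r+O(1)$. Let $p_0=p(\exp_x(8T\omega_0))$ and $\tau(r)=(t_x+r)/T-4$. If $\tau(r)$ lies in a fixed compact subset of $(0,1)$, it follows that
\begin{equation}\label{eq:chart}
p=p_0+\zeta+o(1),\qquad N(\gamma(r))=\mathcal N(\tau(r),p_0+\zeta)+o(1).
\end{equation}

Since $v\perp\omega_0$, the unit vector $u=P_0v$ lies in $\R^n$. Put $e=N_x^Tu/\|N_x^Tu\|$. We have the exact identity
\begin{equation}\label{eq:z}
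z=\langle u,\Pi P_0\omega\rangle=\sigma c_0^{-1}\|N_x^Tu\|\,\langle e,\zeta\rangle .
\end{equation}
Pass to a subsequence on which $(u,e,p_0\bmod\mathbb Z^n)$ converges to some $(u_*,e_*,p_*)$. Take $\tau_1,\tau_2,h,q,Q,W$ from Lemma \ref{le:pattern} for this limit. Choose $C_1$ so large that the chart covers a neighborhood of $Q$. Define $r_1,r_2\in[5T,7T]$ by $\tau(r_j)=\tau_j$. For $r\in[r_1,r_2]$ and $\zeta\in Q$, the vector $w$ in \eqref{eq:polar} is identified with $u+o(1)$. Thus \eqref{eq:B} and \eqref{eq:chart} give
\begin{equation}\label{eq:zeta}
\dot\zeta=\frac{c_0}{\sigma\sinh r}\big(W(\tau(r),\zeta)+o(1)\big).
\end{equation}

\emph{Step 3: trapping.} Consider an orbit that starts at $\zeta=0$, so that $z=0$ initially. Follow it while $r\in[r_1,r_2]$ and $\zeta\in Q$. By \eqref{eq:polar} and \eqref{eq:B}, $|\dot z|\leq Ce^{-r_1}\leq C\sigma e^{-4T}$. From the most recent zero of $z$ onward, $r$ is monotone and $\frac{d}{ds}(z^2)=2\dot z\dot r$. As $r_2-r_1\leq T$, we get
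\[
z^2/\sigma^2\leq CTe^{-4T}/\sigma\leq CTe^{-2T}.
\]
By \eqref{eq:z}, $\langle e_*,\zeta\rangle=o(1)$. So for large $T$ the orbit cannot reach the faces $|\langle e_*,\zeta\rangle|=h$ of $Q$. By \eqref{eq:zeta} and Lemma \ref{le:pattern}(ii), it cannot reach $q=0$ either. Hence $\zeta$ stays in $Q$ for as long as $r\in[r_1,r_2]$.

By \eqref{eq:z}, \eqref{eq:zeta} and Lemma \ref{le:pattern}(i), we then have $\dot z<0$ at $r=r_1$ and $\dot z>0$ at $r=r_2$. Lemma \ref{le:shoot} yields a trapped orbit, which is a contradiction.
\end{proof}

\begin{remark}
These manifolds have $\iota(\M)=\infty$, so they meet the geometric hypotheses of \cite{Tang} for every $\varepsilon$. By Lemma \ref{le:basic}(i), for the radii above, the conclusion of \cite[Thm.~4.4]{Tang} already holds at the starting point, whatever $F$ and $\delta$ are. Multiplying the metric by a constant moves the threshold radius to any prescribed positive number and preserves the pinching ratio.
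\end{remark}

\section{Quantitative results and examples}\label{sec5}

In practice $\delta>0$, so the size of $\theta$ matters as well as its sign. In this section $R=\exp$, and thus $\theta\leq1$.

\begin{theorem}\label{th:sharp}
Let $d\geq2$.

{\rm(i)} Let $\M$ be a Hadamard manifold with sectional curvature at most $-1$. For every admissible transport, every $x$ and every $\varepsilon\geq1$,
\[
\theta(x,\varepsilon)^2\leq\frac{\varepsilon+\log(9\varepsilon)}{\sinh\varepsilon}.
\]

{\rm(ii)} On hyperbolic space of curvature $-1$ with parallel transport, for all large $\varepsilon$,
\[
\theta(x,\varepsilon)^2\geq\frac{\varepsilon-4\log\varepsilon}{\sinh\varepsilon}.
\]
Hence $\theta(x,\varepsilon)\sim\sqrt{2\varepsilon}\,e^{-\varepsilon/2}$ on hyperbolic space, uniformly in $d$.
\end{theorem}

\begin{proof}
(i) Let $f$ have subgradients bounded by $1$ on $K_x$, and suppose that \eqref{eq:dual} holds with $\delta\in(0,1]$. Isometry and locking give $\langle V_v,\grad r\rangle=z$. So $W=V_v-z\grad r$ is tangent to the sphere $\{r=\varepsilon\}$. On this sphere $\|W\|\leq1$, and $\langle\xi,W\rangle\geq\delta-|z|$ for all subgradients $\xi$.

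Let $c$ be an orbit of $W$ on the sphere with $z(c(0))=0$. By Rauch's theorem, $|z(c(s))|\leq|s|/\sinh\varepsilon$. With $\ell=\delta\sinh\varepsilon$, we obtain
\begin{equation}\label{eq:gain}
f(c(\ell))-f(c(-\ell))\geq\int_{-\ell}^{\ell}\Big(\delta-\frac{|s|}{\sinh\varepsilon}\Big)ds=\delta^2\sinh\varepsilon .
\end{equation}

Next we bound $\rho(s)=\dist(c(-\ell),c(s))$, in analogy with the estimate for horospheres in \cite{HI}. Where $\rho>0$, let $\alpha$ be the angle at $c(s)$ of the isosceles triangle with vertices $x,c(-\ell),c(s)$. Comparison with the hyperbolic plane gives
\[
\cos\alpha\geq\frac{\tanh(\rho/2)}{\tanh\varepsilon}\geq\tanh(\rho/2).
\]
Since $W\perp\grad r$, it follows that $\rho'\leq\sin\alpha\leq1/\cosh(\rho/2)$. Thus $\rho(\ell)\leq2\arsinh\ell$. As $K_x$ is convex, $f$ is $1$-Lipschitz on it, and \eqref{eq:gain} gives
\[
\delta^2\sinh\varepsilon\leq2\arsinh(\delta\sinh\varepsilon).
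\]
The right side is at most $2\varepsilon$, so $\delta\sinh\varepsilon\leq\sqrt{\varepsilon e^\varepsilon}$. Inserting this bound, we get $\delta^2\sinh\varepsilon\leq2\log(3\sqrt{\varepsilon e^\varepsilon})=\varepsilon+\log(9\varepsilon)$.

(ii) Define $\delta>0$ by $\delta^2\sinh\varepsilon=\varepsilon-4\log\varepsilon$, and put $\lambda=1+\sinh\varepsilon$. Let $g$ be the continuous odd function on $[-1,1]$ with
\[
(1-\delta^2)g'(z)=\delta+\lambda(\delta-z)g(z)\ \text{ on }(0,\delta),\qquad g'(z)=\tfrac12\ \text{ on }(\delta,1).
\]
We have $\lambda\delta^2/(1-\delta^2)=\varepsilon-4\log\varepsilon+o(1)$. On $[0,\delta]$, Gronwall's inequality therefore gives $0\leq g\leq2\delta^2e^{\varepsilon/2}\varepsilon^{-2}$, and then $g'=O(\varepsilon^{-1/2})$. So for large $\varepsilon$ we have $0<g'\leq\frac12$ and $|g|\leq\frac12$ throughout.

Fix a unit vector $v$ and set $f=\arsinh(g(z)\sinh r)$. On hyperbolic space $A=(\sinh r)I$, so $\|\grad z\|^2=(1-z^2)/\sinh^2r$ and $\dot z=(1-z^2)/\sinh r$. Almost everywhere,
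\[
\|\grad f\|^2=\frac{g^2\cosh^2r+(1-z^2)g'^2}{1+g^2\sinh^2r}\leq1,\qquad
\langle\grad f,V_v\rangle=\frac{zg\cosh r+(1-z^2)g'}{\sqrt{1+g^2\sinh^2r}}.
\]
In particular, $f$ is $1$-Lipschitz. We claim that the second quotient is at least $\delta$ when $\sinh r<\lambda$. By symmetry, let $z\geq0$.
\begin{itemize}
\item If $z<\delta$, the numerator is at least $zg\sinh r+\delta+(\delta-z)g\sinh r=\delta(1+g\sinh r)$.
\item If $\delta<z\leq\frac34$, it is at least $\delta g\sinh r+\frac7{32}\geq\delta(1+g\sinh r)$.
\item If $z\geq\frac34$, then $g\geq\frac14$, and it is at least $\frac3{16}\cosh r\geq\delta\cosh r$.
\end{itemize}
The denominator is at most $\min\{1+g\sinh r,\cosh r\}$, so the claim follows. The set $\{\sinh r<\lambda\}$ is a neighborhood of $K_x$. Passing to limits of gradients and convex hulls, we obtain \eqref{eq:dual}.
\end{proof}

\begin{remark}
By Lemma \ref{le:basic}(i) and monotonicity of $\theta$, the radius beyond which every point of hyperbolic space is $(\varepsilon,\delta)$-critical for all $L$-Lipschitz objectives is
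\[
2\log\frac L\delta+\log\log\frac L\delta+\log4+o(1)\qquad(\delta/L\to0).
\]
\end{remark}

We finish with two ways of keeping the test informative. Let $P_\eta$ be parallel transport along $s\mapsto\exp_x(s\eta)$, $0\leq s\leq1$, and put $J(\eta)=P_\eta^{-1}{\rm D}\exp_x(\eta)$. For $\|\eta\|<\iota(\M)$, write $J=U|J|$ with $U$ orthogonal and $|J|=(J^TJ)^{1/2}$. By the Gauss lemma, $J$ fixes $\eta$ and preserves $\eta^\perp$, so $U(\eta)\eta=\eta$. Choose a smooth $\lambda>0$ with $\lambda=1$ on $[0,\frac12\iota(\M))$ and $s\lambda(s)<\iota(\M)$ for all $s$. Then
\[
\T^{\rm pol}_\eta=P_\eta\,U\big(\lambda(\|\eta\|)\eta\big)
\]
is an admissible transport, which we call the \emph{polar transport}.

\begin{theorem}\label{th:safe}
{\rm(i)} Suppose that the sectional curvature lies in $[-\kappa^2,\kappa^2]$ with $\kappa>0$, and that $s:=\sinh(\kappa\varepsilon)/(\kappa\varepsilon)-1<1$. This holds if $\kappa\varepsilon\leq2$. Then parallel transport has $\theta(x,\varepsilon)\geq(1-s)/(1+s)$.

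{\rm(ii)} On every complete manifold, the polar transport has $\theta(x,\varepsilon)\geq\mu_-/\mu_+>0$, where $\mu_-$ and $\mu_+$ are the extreme singular values of $J(\eta)$ over $\|\eta\|\leq\varepsilon$. On a locally symmetric space, the same holds for parallel transport.
\end{theorem}

\begin{proof}
Fix a unit vector $v$, and let $f=\langle v,\exp_x^{-1}(\cdot)\rangle$ near $K_x$. Then $\|\grad f\|\leq\|J^{-1}\|$.

(i) We have $A(r)-rI=-\int_0^r(r-\rho)\mathcal R(\rho)A(\rho)\,d\rho$ and $\|\mathcal R\|\leq\kappa^2$. Iteration gives $\|A(r)-rI\|\leq\sinh(\kappa r)/\kappa-r$. Since $J=A(r)/r$ on $\eta^\perp$, we get $\|J-I\|\leq s$ and $\|\grad f\|\leq1/(1-s)$. Let $u=J^{-1}v$ and $a=\langle u,v\rangle=\langle\grad f,V_v\rangle$. From $\|u-v\|\leq s\|u\|$ and $\|u\|\geq|a|$, it follows that $(1-s^2)a^2-2a+1\leq0$. Hence $a\geq1/(1+s)$, and Lemma \ref{le:basic}(ii) applies to $(1-s)f$.

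(ii) Now $\langle\grad f,V_v\rangle=\langle|J|^{-1}v,v\rangle\geq1/\mu_+$ and $\|\grad f\|\leq1/\mu_-$. On a locally symmetric space, $\mathcal R$ is constant along each geodesic. So $A(r)$ is symmetric and positive definite before the first conjugate point, and $U=I$.
\end{proof}

\begin{example}
The experiments in \cite{Tang} use unit spheres, parallel transport, $\varepsilon=10^{-4}$ and $\delta=10^{-3}$. There Theorem \ref{th:safe}(ii) gives $\theta\geq(\sin\varepsilon)/\varepsilon>1-2\cdot10^{-9}$, so those experiments are not affected. On spheres of dimension at least three, however, another transport allowed by the same theory makes every point $(10^{-4},0)$-critical for every problem, by Theorem \ref{th:transport}.
\end{example}

\begin{example}
Keep $\delta=10^{-3}$, and let $\M$ be a Hadamard manifold with $d\geq2$ and curvature at most $-1$. By Theorem \ref{th:sharp}(i), for $\varepsilon\geq18$ and any admissible transport, every point is $(\varepsilon,\delta)$-critical for all $1$-Lipschitz objectives.
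\end{example}

\section{Conclusion and discussion}

Isometry, locking and the bound $\varepsilon<\frac12\iota(\M)$ are enough to derive descent from the Riemannian $\varepsilon$-subdifferential. In dimension three or more, they are not enough to make the resulting criticality test depend on the objectives, even with the exponential map and parallel transport. Limiting $\varepsilon$ by the curvature removes the difficulty. The polar transport excludes exact vacuity at every allowed radius, but in curvature at most $-1$ no admissible transport for the exponential map avoids the decay in Theorem \ref{th:sharp}.

Our results concern what criticality certifies. They do not say that a particular implementation stops early, since it may sample only a few of the available subgradients. They also do not affect convergence results in which $\varepsilon\to0$ for a fixed manifold and transport. The manifolds of Section \ref{sec4} are noncompact, and we do not know whether parallel transport can give $\theta\equiv0$ on a closed manifold with $\varepsilon<\frac12\iota(\M)$.

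\end{document}
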